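# Noise turns least control into exact maximum-likelihood learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a recurrent network contains a normalizing term that couples all of its synapses. Local learning rules usually estimate this term in a second, "negative" phase, or leave it out. We prove that a feedback controller working against the network's own noise supplies it automatically. When control and noise enter each neuron through the same leaky compartment, the Hebbian rule of the least-control principle follows the exact log-likelihood gradient of the *uncontrolled* network, in the limit of accurate control. This takes a single phase, and it holds for nonlinear networks with hidden units, loops and asymmetric weights.

The result is universal over controllers. Every causal controller that is accurate, efficient and aligned with the network Jacobian produces the same update, up to one term determined by the signed area swept by the output error. This term is absent for a single output and vanishes for standard proportional and integral controllers. In linear recurrent networks with noisy labels, where noiseless least control has no nondegenerate fixed point, the mean learning dynamics converges exponentially to the maximum-likelihood solution from every nondegenerate initialization.

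## 1 Introduction

Cortical circuits contain many loops, and they respond differently each time a stimulus is repeated. The signals they must predict are uncertain too. It is natural to ask that such a circuit match the distribution of its responses to that of its targets, which is the goal of maximum likelihood. Boltzmann machines pursue this goal with Hebbian plasticity, but they need symmetric weights and a separate phase without the teacher [3]. The standard gradient methods for deterministic equilibrium networks also use two phases [4, 5].

We study an equilibrium system with state $\phi\in\mathbb R^n$, parameters $\theta$ and input $x$, driven by a noisy current $\xi$. Its output $D\phi$ consists of the last $m$ coordinates. The learning problem is

$$\max_\theta\ \mathbb E_{x,y}\log p_\theta(y\mid x),\qquad p_\theta=\text{density of }D\phi\text{ when } f(\phi,\theta)+\xi=0,\ \ \xi\sim\mathcal N(0,T I). \tag{1}$$

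We usually omit $x$. If equilibria are unique, the state has density

$$\rho_\theta(\phi)=(2\pi T)^{-n/2}\,e^{-|f(\phi,\theta)|^2/2T}\,|\det\partial_\phi f(\phi,\theta)|. \tag{2}$$

In a feedforward network the determinant is constant. In a recurrent network, its logarithmic derivative in one weight is a sum over all loops through that synapse.

The least-control principle of Meulemans et al. [1] trains equilibrium systems in one phase. A control $\psi$ holds the output at its target, and the parameters move along $\partial_\theta f^\top\psi$. This rule is local in space and time, acts through neural activity, and uses finite signals. However, it descends a surrogate, the squared norm of the smallest successful control. Its guarantees of solving the original problem cover the case where the control can be driven to zero. With noisy labels it cannot, and we show below that the rule can then learn the wrong predictor.

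We keep the learning rule and change only where the control enters, by passing it through the compartment that carries the noise. The controller then has to cancel the network's own fluctuations. The correlation between this effort and presynaptic activity contains exactly the missing determinant term.

Our main result, Theorem 3, shows that this does not depend on a carefully designed sampler. It holds for controllers with arbitrary nonlinearity and memory, under conditions that are necessary for linear feedback. We then show that the resulting dynamics solves (1) globally in linear recurrent networks, and we apply the theory to nonlinear networks and meta-learning. All proofs are in the supplementary materials.

## 2 Learning by controlling a noisy system

### 2.1 The principle

Write $A=-\partial_\phi f$. We assume the following throughout, locally uniformly in $\theta$.

- **(A1)** $f$ is smooth. The matrices $A$ and $A^{-1}$ are bounded, as are all $\phi$-derivatives of positive order of $A$ and of $\partial_\theta f$.
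- **(A2)** The remainder $r=f+A\phi$ and its derivative $\partial_\phi r$ are bounded.

For networks that relax at finite speed we also need contraction.

- **(A3)** $RA+A^\top R\succeq I$ for a constant matrix $R\succ0$.

By (A1) and Hadamard's global inverse theorem, $f+\xi=0$ has a unique solution $\phi=\Phi(\xi)$. Section 3 checks the assumptions for standard networks.

Without noise, every controlled equilibrium satisfies $\psi=-f$. This leads to a collapse of a kind familiar from energy-based models [6], whichever controller is used.

**Proposition 1.** *Suppose a vector $w$ satisfies $\partial_\theta f\,w=f$ at all states and inputs. If $\psi=-f$, then for any distribution of states and inputs with finite second moments,*
$$w^\top\,\mathbb E[\partial_\theta f^\top\psi]=-\mathbb E|\psi|^2 .$$
*Hence learning cannot stop unless the control vanishes almost surely.*

The hypothesis holds for $f=-\phi+W\phi+Ux$, with $w=(W-I,U)$. It also holds for nonlinear networks with plastic leaks.

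As an example, take one neuron, $f=-a\phi+bx$, started at $(a,b)=(1,0)$. Let $x$ and $y-x$ be independent standard normal variables. Least control gives $\dot a=b-2a$ and $\dot b=a-b$. The control tends to zero, but the learned slope $b/a$ tends to $(1+\sqrt5)/2$ instead of $1$.

We replace the controlled dynamics by

$$\tau\dot\phi=f(\phi,\theta)+\xi,\qquad d\xi=(\psi-\xi)\,dt+\sqrt{2T}\,dB, \tag{3}$$

where $B$ is a standard Brownian motion. The equilibrium regime $\tau=0$ means $\phi=\Phi(\xi)$. In this regime the uncontrolled system has stationary density (2). The update is that of [1], averaged over one presentation of length $t$:

$$\Delta_t\theta=\frac1t\int_0^t\partial_\theta f(\phi_s,\theta)^\top\psi_s\,ds. \tag{4}$$

Consider first the inversion circuit of [1], with a proportional controller of gain $\beta>0$ acting on a loss $L$:

$$\tau\dot\psi=\partial_\phi f(\phi,\theta)^\top\psi-\beta\nabla_\phi L(\phi). \tag{5}$$

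The following objective refers only to the uncontrolled network:

$$\mathcal F_\beta(\theta)=-T\log\int e^{-\beta L(\phi)/T}\rho_\theta(\phi)\,d\phi .$$

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $e=D\phi-y$ for the output error.

**Theorem 2.** *Let $L\ge0$ be smooth, with bounded derivatives of every order at least two.*

*(i) For $\tau=0$, the closed loop (3), (5) has the stationary law $\mu\propto e^{-\beta L/T}\rho_\theta$. Started from $\mu$, it satisfies $\mathbb E\,\Delta_t\theta=-\nabla_\theta\mathcal F_\beta$ for all $t>0$. Moreover, for each parameter $\theta_i$,*

$$\mathbb E\Big|\Delta_t\theta_i-\frac Tt\int_0^t\partial_{\theta_i}\log\rho_\theta(\phi_s)\,ds\Big|^2\le\frac{2T}{t}\,\mathbb E_\mu|\partial_{\theta_i}f|^2 . \tag{6}$$

*(ii) Assume (A3) and that $\nabla_\phi L$ is bounded. For every initial state there is a constant $C$ such that, for all $0<\tau\le1\le t$,*
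$$\|\Delta_t\theta+\nabla_\theta\mathcal F_\beta\|_2\le C\big(\sqrt\tau+1/\sqrt t\big).$$

*(iii) If $L=\sqrt{1+|e|^2}$, or $L=\frac12e^\top Ke$ with $K\succ0$, then $-\nabla_\theta\mathcal F_\beta\to T\nabla_\theta\log p_\theta(y)$ as $\beta\to\infty$.*

Inequality (6) bounds the price of locality. It compares the Hebbian rule with an ideal learner that sees the same trajectory and differentiates (2) exactly, determinant included. For a recurrent synapse of a tanh network, the mean squared difference is at most $2T/t$, whatever the size of the network and the gain.

For classification no limit in the gain is needed. If $L$ is the softmax cross-entropy and $\beta=T$, then $\mathcal F_\beta/T$ is the negative log-probability that the uncontrolled noisy network assigns to the label.

### 2.2 Every aligned controller without circulation follows the likelihood gradient

Theorem 2 relies on the closed loop being a Langevin sampler when $\tau=0$. Most controllers do not have this property. An integral controller, for instance, has its own state, and no formula for the stationary law is available. We now drop all assumptions on how the control is generated.

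Let $\tau=0$, fix $\phi_0$, and let $\psi$ be any causal (progressively measurable) process. Let $z$ denote the hidden coordinates of $\phi$. Set
$$J=DA^{-1},\qquad S=JJ^\top,$$
so that $J$ is the response of the output to a current. We impose two conditions.

- **(C1) Alignment.** $\psi_t$ lies in the row space of $J(\phi_t)$.
- **(C2) Efficient tracking at accuracy $\epsilon\in(0,1]$.** There are constants $\kappa>0$ and $\Lambda_p$ such that, for all $t\ge 0$ and $1\le p<\infty$,
$$\|e_t\|_p\le\Lambda_p\,\epsilon_t,\qquad\|\psi_t\|_p\le\Lambda_p\,\epsilon_t/\epsilon^2,\qquad\text{where }\epsilon_t=\epsilon+\exp(-\kappa t/\epsilon^2).$$

Condition (C1) is the column space condition of [1]. It says that $\psi_t$ is the least control having its effect on the output.

Condition (C2) says that, after a short transient, the error has order $\epsilon$ and the effort has order $1/\epsilon$. No smaller order of effort is possible. Indeed, Itô's formula for $|e|^2$ shows that the long-run average of $\mathbb E|e||\psi|$ stays bounded below as $\epsilon\to0$.

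Only one other feature of the controller matters. It is the signed area swept by the error,

$$\mathcal C_t=\frac12\int_0^t\big(de_s\,e_s^\top-e_s\,de_s^\top\big),$$

which we call the *circulation*. Below, $\langle\cdot,\cdot\rangle$ is the Frobenius product.

**Theorem 3.** *For each parameter $\theta_i$ there is a smooth antisymmetric $m\times m$ matrix function $\Omega_i(z)$, independent of the controller, with the following property. For every controller satisfying (C1) and (C2), and all $t\ge1$,*

$$\Big\|\Delta_t\theta_i-T\,\partial_{\theta_i}\log p_\theta(y)-\frac1t\int_0^t\langle\Omega_i(z_s),d\mathcal C_s\rangle\Big\|_2\le C\Big(\epsilon+\frac1{\sqrt t}\Big). \tag{7}$$

*If in addition $\|\mathcal C_{s+h}-\mathcal C_s\|_4\le\eta\le1$ for all $s\ge1$ and $0\le h\le1$, then*

$$\big\|\Delta_t\theta-T\nabla_\theta\log p_\theta(y)\big\|_2\le C\Big(\epsilon+\eta^{1/3}+\frac1{\sqrt t}\Big). \tag{8}$$

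*The constant $C$ depends on $f,\theta,y,T,\phi_0$, and on the controller only through $\kappa$ and $(\Lambda_p)$.*

With one output, $\mathcal C\equiv0$. Thus *every* aligned, efficient controller performs exact maximum-likelihood learning as its accuracy improves. The theorem requires neither stationarity nor a Markov property, and the noise level $T$ is arbitrary. Plasticity remains on during the initial transient.

To see where the determinant comes from, put $v=\partial_{\theta_i}f$ and substitute (3) into (4). Converting the Itô integral to a Stratonovich integral gives

$$\int_0^t v^\top\psi\,ds=\int_0^t\big(\xi^\top v+T\,\partial_{\theta_i}\log|\det A|\big)ds+\int_0^t v^\top\!\circ d\xi-\sqrt{2T}\int_0^tv^\top dB .$$

The first integrand on the right is $T\partial_{\theta_i}\log\rho_\theta$, and the determinant appears as the Itô correction. Two things remain to be shown: the hidden units explore their posterior given $y$, and the line integral averages out. Circulation is the only obstruction to both.

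For the usual controllers, the circulation term is no larger than the other errors.

**Corollary 4.** *For all sufficiently large $\beta$ and all $t\ge1$, each of the following controllers satisfies*
$$\|\Delta_t\theta-T\nabla_\theta\log p_\theta(y)\|_2\le C(\beta^{-1/2}+t^{-1/2}).$$

*(a) Proportional control $\psi=-\beta J^\top K(\phi)e$. Here $K$ is symmetric, smooth, and bounded together with its derivatives. The loop is assumed stable, in that $R'SK+KSR'\succeq I$ for a constant $R'\succ0$.*

*(b) Leaky integral control $\psi=J^\top u$, with $(\alpha^2/k)\,\dot u=-e-\alpha u$ and $u_0=0$. Here $\alpha=1/\beta$, and $k>\sup_\phi\|S\|_{\rm op}$ is fixed.*

Case (a) includes transposed feedback ($K=I$) and pseudoinverse feedback ($K=S^{-1}$). Neither alignment nor symmetry can be dropped, and every linear network shows this.

**Proposition 5.** *Let $f=-\phi+W\phi+Ux$ with $I-W$ invertible. Let $\psi=-\beta Qe$ for a constant matrix $Q$ such that all eigenvalues of $JQ$ have positive real part. The stationary mean update of $W$ converges to $T\nabla_W\log p_\theta(y)$ as $\beta\to\infty$, for every $y$, if and only if $Q=J^\top K$ with $K$ symmetric.*

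### 2.3 Noisy control solves the learning problem when the control cannot vanish

Averaging the limiting update over the data gives the learning dynamics

$$\dot\theta=-T\nabla_\theta\ell(\theta),\qquad\ell(\theta)=-\mathbb E_{x,y}\log p_\theta(y\mid x). \tag{9}$$

We return to the linear networks for which Proposition 1 rules out noiseless learning.

**Theorem 6.** *Let $f=-\phi+W\phi+Ux$, with any number of hidden units and all entries of $W$ and $U$ plastic. Suppose the second-moment matrix of $(y,x)$ is finite, with smallest eigenvalue $\lambda>0$. From every initialization with $I-W$ invertible, the solution of (9) exists for all time and*
$$\ell(\theta_t)-\min\ell\le \exp(-2\lambda t)\,\big(\ell(\theta_0)-\min\ell\big).$$
*The weights converge to a finite limit with $I-W$ invertible. At that limit, the mean of the uncontrolled output is the least-squares predictor of $y$ from $x$, and its covariance is the second-moment matrix of the residual.*

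The rate does not depend on the size of the network, the noise level or the initialization.

For nonlinear networks we can bound the error at every stationary point. Suppose $x$ takes finitely many values. Suppose the labels have a positive $C^1$ density $p^*(y\mid x)$ with all moments finite, and that $\nabla_y\log(p^*/p_\theta)$ grows at most polynomially. Define

$$\bar\psi=T\,J^\top\nabla_y\log(p^*/p_\theta).$$

In the next statement, $(x,y)$ is drawn from the data and $z$ from its conditional law under $\rho_\theta$.

**Proposition 7.** *The update (9) equals $\mathbb E[\partial_\theta f^\top\bar\psi]$. For every vector $w$,*
$$2T\;\mathbb E_x\mathrm{KL}(p^*\,\|\,p_\theta)\le\mathbb E|\bar\psi-\partial_\theta f\,w|^2+2w^\top\dot\theta .$$

A stationary point is therefore globally optimal up to the error with which the synaptic features $\partial_\theta f$ can represent $\bar\psi$.

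**The zero-noise limit.** The determinant in (2) is bounded above and below, and $|f|$ grows linearly. Laplace's principle then gives $-T\log p_\theta(y)\to\min_{D\phi=y}\frac12|f(\phi,\theta)|^2$ as $T\to0$. This limit is the least-control objective of [1].

## 3 Applications

### 3.1 Feedforward and recurrent neural networks

Let $f=-\phi+W\sigma(\phi)+Ux$, where $\sigma$ is linear, tanh, logistic, softplus or GELU. Then $A=I-W\sigma'(\phi)$ and $r=W(\sigma(\phi)-\sigma'(\phi)\phi)+Ux$. Assumption (A2) holds because $\sigma(s)-s\sigma'(s)$ and $s\sigma''(s)$ are bounded.

Assumptions (A1) and (A3) hold if $\|\Lambda W\Lambda^{-1}\|_{\rm op}\sup|\sigma'|<1$ for some positive diagonal $\Lambda$, with $R\propto\Lambda^2$. This covers contractive recurrent networks. It also covers feedforward networks with arbitrary weights, since a strictly triangular $W$ can be scaled to have small norm.

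Aligned control is produced by the feedback circuit of [1], $\tau\dot\psi=-\psi+\sigma'(\phi)W^\top\psi+D^\top u$. The rule (4) is the time average of the Hebbian product $\psi\,\sigma(\phi)^\top$. Our results show that it converges to

$$T\nabla_W\log p_\theta(y)=\mathbb E\Big[\,\xi\,\sigma(\phi)^\top-T\big(I-\sigma'(\phi)W^\top\big)^{-1}\sigma'(\phi)\ \Big|\ D\phi=y\Big]. \tag{10}$$

Since $\xi=\phi-W\sigma(\phi)-Ux$, the first term is the prediction-error rule of predictive coding. The second is the sum over loops. It plays the role of the negative phase, although no part of the circuit is dedicated to it.

This term cannot be neglected. If the labels come from the network itself, (10) has mean zero. The prediction-error rule then has mean $T\,\mathbb E[A^{-\top}\sigma']$, even with perfect posterior sampling. In a contractive network with $W\ge0$ and $\sigma'>0$, this bias is strictly positive at every synapse that lies on a loop.

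### 3.2 Meta-learning

In the synaptic model of [1], $\phi$ is a vector of fast weights and
$$f=-\nabla_\phi L^{\rm learn}(\phi)-\mathrm{diag}(\lambda)(\phi-\omega),$$
with meta-parameters $\omega$ and $\lambda>0$. All units are outputs. For linear and logistic regression, (A1)–(A3) hold and $A=\nabla^2_\phi L^{\rm learn}+\mathrm{diag}(\lambda)$ is symmetric positive definite.

Let $y$ be the desired weights for a task. The plain controller $\psi=-\beta(\phi-y)$ has no feedback pathway, and it is case (a) of Corollary 4 with $K=A$. Hence the synapse-wise rules
$$\Delta\omega_i=\lambda_i\psi_i,\qquad\Delta\lambda_i=-(\phi_i-\omega_i)\psi_i$$
follow, in the limit, the exact gradient of the log-density with which noisy learning produces $y$. That gradient contains the diagonal of the inverse Hessian $A^{-1}$, yet the circuit evaluates no second derivative.

## 4 Discussion

**Likelihood learning with local rules.** The unbiasedness in Theorem 2(i) rests on a known idea: run Langevin dynamics on the latent noise of a generator, and differentiate at the sampled points. This is the alternating back-propagation of Han et al. [7], and extending that identity to implicit networks is straightforward. Our main contribution is Theorem 3, which removes the need for a sampler altogether.

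Langevin versions of predictive coding [8, 9] perform maximum likelihood locally in hierarchical models, where the determinant is constant. Katayose [10] avoids normalization on cyclic graphs by unrolling loops in time, and optimizes a variational approximation. For a single layer, Linsker [11] computes a determinant gradient with an auxiliary lateral network. In strong deep feedback control [2], noise correlations in the forward update are treated as a bias and filtered out. In the circuit (3) they are an essential part of the gradient.

**Constrained diffusions.** Diffusions forced onto a manifold by a prescribed stiff drift were studied by Katzenberger [12]. In molecular simulation, mean constraint forces are used to compute free-energy derivatives [13]. Zhang [14] showed that projection along a gradient flow samples the conditional measure, and Hartmann et al. [15] treat non-reversible dynamics with affine constraints. These works analyze specified dynamics. Theorem 3 is a long-time bound that is uniform over causal controllers, for an observable whose size diverges as the accuracy improves. Area corrections are familiar from Wong–Zakai limits and rough paths [16, 17]. Our proofs use the Poisson-equation method [18, 19] and the variance estimate of Kipnis and Varadhan [20].

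**Limitations.** We assume a unique equilibrium, smooth activations, and noise that is slow compared with the network. Finite $\tau$ is treated only at fixed gain. The constants $C$ include the relaxation time of the posterior, which can be very large for hard inference problems. As in [1], alignment requires a feedback pathway that mirrors the forward weights. Parameters are held fixed during a presentation, and Section 2.3 concerns the limiting mean dynamics. Theorem 6 keeps $I-W$ invertible, but does not show that (A3) persists during learning. Credit assignment over time is not addressed.

**Concluding remarks.** Learning in one phase with strong feedback does not require a surrogate objective. Once the controller works against noise, the same local rule follows the likelihood of the free network, and it does so for a broad class of controllers.

---

# Supplementary Materials

## S1 Notation and preliminaries

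We regard functions of the state as functions of $\xi$, of $\phi=\Phi(\xi)$, or of $(z,e)$. Unless they carry a subscript, $\nabla$ and $\operatorname{div}$ refer to $\xi$. Constants $c,C>0$ may change from line to line.

A function is *tame* if it is smooth, and it and each of its derivatives are bounded by polynomials. By (A1), this does not depend on which of the three coordinate systems is used. We write $O(X)$ for a quantity bounded by $CX$, and $\tilde O(X)$ for one bounded by $C(1+|\phi|)^CX$.

Split $A=[A_z,A_y]$ into hidden and output columns, and set
$$N=J^\top S^{-1},\qquad\Gamma=(A_z^\top A_z)^{-1},\qquad P=A_z\Gamma A_z^\top=I-J^\top N^\top .$$
Here $P$ is the orthogonal projector onto $\ker J=\operatorname{col}A_z$. These matrices and all their derivatives are bounded. Note that $\partial_\xi e=J$ and $JN=I$.

Let $\gamma$ be the density of $\mathcal N(0,TI)$. For a vector field $w$ and a function $G$, define
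$$\delta w=-T\gamma^{-1}\operatorname{div}(\gamma w)=\xi^\top w-T\operatorname{div}w,\qquad\mathcal LG=-\delta\nabla G .$$
The operator $\mathcal L$ generates the uncontrolled dynamics of $\xi$. Testing against compactly supported functions and changing variables gives

$$\delta w=-T\rho_\theta^{-1}\operatorname{div}_\phi(\rho_\theta A^{-1}w). \tag{S1}$$

Fix a parameter $\theta_i$. Put $v=\partial_{\theta_i}f$, $g=T\partial_{\theta_i}\log p_\theta(y)$ and $\pi(z)=\rho_\theta(z,y)/p_\theta(y)$. We have $\xi=-f$ and
$$\operatorname{div}v=\operatorname{tr}(\partial_\phi v\,A^{-1})=-\partial_{\theta_i}\log|\det A|.$$
Therefore

$$\delta v=T\,\partial_{\theta_i}\log\rho_\theta,\qquad g=\int(\delta v)|_{e=0}\;\pi\,dz. \tag{S2}$$

Differentiation under the integral is justified because $-f$ is bi-Lipschitz, so that $c\exp(-C|\phi|^2)\le\rho_\theta\le C\exp(-c|\phi|^2)$.

**Lemma S1 (Poisson equation).** *On a Euclidean space with variable $z$, let*
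$$\mathcal G=T\pi^{-1}\operatorname{div}_z(\pi\Gamma\nabla_z\,\cdot\,)=T\operatorname{tr}(\Gamma\nabla_z^2)+b^\top\nabla_z .$$
*Assume that $\pi\le C\exp(-c|z|^2)$ is a smooth positive probability density, that $\Gamma$ and $b$ are tame, that $cI\preceq\Gamma\preceq CI$, and that $b+z$ is bounded. If $q$ is tame and $|q|\le C(1+|z|^2)$, then some tame $\chi$ solves $\mathcal G\chi=q-\int q\pi$.*

*Proof.* The function $V=1+|z|^2$ satisfies $\mathcal GV\le C-V$. The diffusion is therefore non-explosive. By ellipticity it has a continuous positive transition density, so compact sets are small for its time-one chain.

Under these conditions, [21, Theorem 6.1] gives exponential ergodicity in the $V$-weighted norm. That is, for some constant $\bar q$, the semigroup satisfies $|\mathsf P_tq-\bar q|\le C\exp(-ct)V$.

Put $\chi=-\int_0^\infty(\mathsf P_tq-\bar q)\,dt$, so that $|\chi|\le CV$. Integrating the backward Kolmogorov equation in time gives $\mathcal G\chi=q-\bar q$ in distributions. By elliptic regularity, $\chi$ is smooth.

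Fix $k$ and rescale the ball of radius $(1+|z_0|)^{-j}$ around $z_0$ to the unit ball. For $j$ large, the rescaled coefficients are bounded in $C^{k}$, uniformly in $z_0$. Interior Schauder estimates then bound the $k$-th derivatives of $\chi$ at $z_0$ by a polynomial in $|z_0|$. So $\chi$ is tame.

Finally, the divergence theorem gives $\int(\mathcal G\chi)\pi=0$. Hence $\bar q=\int q\pi$. ∎

## S2 Proofs

### S2.1 Proposition 1 and Theorem 2: the principle

*Proof of Proposition 1.* We have $w^\top\partial_\theta f^\top\psi=f^\top\psi=-|\psi|^2$. Take expectations. ∎

*Proof of Theorem 2(i).* For $\tau=0$, equation (5) gives
$$\psi=\psi^\circ(\xi):=-\beta A^{-\top}\nabla_\phi L=-\beta\nabla(L\circ\Phi).$$
In the variable $\xi$, the law $\mu$ has density proportional to $\gamma \exp(-\beta L\circ\Phi/T)$. The drift $\psi^\circ-\xi=T\nabla\log\mu$ is smooth and has linear growth. So $\xi$ is a non-explosive Langevin diffusion, reversible for $\mu$. Its generator $\mathcal G$ has Dirichlet form $T\,\mathbb E_\mu|\nabla\chi|^2$.

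Put
$$q=\delta v-v^\top\psi^\circ=-T\mu^{-1}\operatorname{div}(\mu v).$$
Then $\mathbb E_\mu q=0$. By (S2), $\mathbb E_\mu[v^\top\psi^\circ]=\mathbb E_\mu\delta v=-\partial_{\theta_i}\mathcal F_\beta$. This proves unbiasedness.

For $\lambda>0$, let $\chi=(\lambda-\mathcal G)^{-1}q$. Then $T\,\mathbb E_\mu|\nabla\chi|^2\le\mathbb E_\mu[q\chi]$, and integration by parts gives
$$\mathbb E_\mu[q\chi]=T\,\mathbb E_\mu[v^\top\nabla\chi]\le\big(T\,\mathbb E_\mu|v|^2\big)^{1/2}\big(\mathbb E_\mu[q\chi]\big)^{1/2}.$$
Thus $\int_0^\infty \exp(-\lambda s)\,\mathbb E[q(\xi_0)q(\xi_s)]\,ds\le T\,\mathbb E_\mu|v|^2$. The autocorrelation is nonnegative by reversibility, so we may let $\lambda\to0$. It follows that
$$\mathbb E\Big(\int_0^tq\,ds\Big)^2=2\int_0^t(t-s)\,\mathbb E[q(\xi_0)q(\xi_s)]\,ds\le2tT\,\mathbb E_\mu|v|^2 ,$$
which is (6). ∎

*Proof of Theorem 2(ii).* Let $\bar A_s$ take values in the closed convex hull of the values of $A$. By (A3), any solution of $\tau\dot w=-\bar A_sw+k_s$ satisfies

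$$|w_t|\le C\exp(-ct/\tau)|w_0|+\frac C\tau\int_0^t\exp(-c(t-s)/\tau)\,|k_s|\,ds. \tag{S3}$$

The same holds with $\bar A_s^\top$, using the metric $R^{-1}$ in place of $R$.

Applied to (5), this shows that $\psi$ is bounded. So $\xi$ has bounded moments, and $\|\xi_t-\xi_s\|_4\le C|t-s|^{1/2}$, uniformly in $\tau$.

Now fix $t$ and argue pathwise. The difference $\phi_s-\Phi(\xi_t)$ solves an equation of the first kind, with $k_s=\xi_s-\xi_t$. The difference $\psi_s-\psi^\circ(\xi_t)$ solves one of the transposed kind, with $k_s=O(|\phi_s-\Phi(\xi_s)|+|\xi_s-\xi_t|)$. Applying (S3) to each in turn gives

$$\|\phi_t-\Phi(\xi_t)\|_4+\|\psi_t-\psi^\circ(\xi_t)\|_4\le C\big(\sqrt\tau+\exp(-ct/\tau)\big). \tag{S4}$$

For $t\ge1$, the time average of the right side is at most $C\sqrt\tau$. So $\Delta_t\theta_i$ is within $C\sqrt\tau$, in $L^2$, of the time average of $q(\xi):=v(\Phi(\xi))^\top\psi^\circ(\xi)$.

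Lemma S1, with density $\mu$ and $\Gamma=I$, gives a tame $\chi$ with $\mathcal G\chi=q-\mathbb E_\mu q$. By Itô's formula,
$$\int_0^t(q-\mathbb E_\mu q)\,ds=\chi(\xi_t)-\chi(\xi_0)-\int_0^t\nabla\chi^\top(\psi-\psi^\circ)\,ds-\sqrt{2T}\int_0^t\nabla\chi^\top dB .$$
By (S4) and the moment bounds, the right side has $L^2$ norm at most $C(1+t\sqrt\tau+\sqrt t)$. By part (i), $\mathbb E_\mu q=-\partial_{\theta_i}\mathcal F_\beta$. ∎

*Proof of Theorem 2(iii).* Normalize $\exp(-\beta L/T)$ to a probability density $k_\beta$ in the variable $e$. Then
$$-\nabla_\theta\mathcal F_\beta=T\,\frac{(k_\beta*\nabla_\theta p_\theta)(y)}{(k_\beta*p_\theta)(y)}.$$
The densities $k_\beta$ concentrate at $0$. The functions $p_\theta>0$ and $\nabla_\theta p_\theta$ are bounded and continuous, so the limit follows. ∎

### S2.2 Theorem 3: arbitrary controllers

The idea is to write the Hebbian product as the time derivative of one function of the state, plus the likelihood gradient, plus a remainder. That function does not depend on the controller.

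**Lemma S2 (corrector).** *There are a tame function $G$ and a tame antisymmetric matrix function $\Omega(z)$ such that*

$$N^\top(v-\nabla G)=\Omega(z)e+\tilde O(|e|^2),\qquad\mathcal LG=-g+\tilde O(|e|). \tag{S5}$$

*Proof.* Start from any tame function $\chi(z)$, to be chosen at the end. Set
$$k(z)=N^\top(v-\nabla\chi)\big|_{e=0},\qquad G_1=\chi(z)+e^\top k(z).$$
At $e=0$ we have $\nabla G_1=\nabla\chi+J^\top k$. Since $N^\top J^\top=I$, the field $\omega_1=N^\top(v-\nabla G_1)$ vanishes there.

Split $\partial_e\omega_1|_{e=0}=X(z)+\Omega(z)$ into its symmetric and antisymmetric parts, and define
$$G=G_1+\tfrac12e^\top X(z)e,\qquad\omega=N^\top(v-\nabla G).$$
The added term has gradient $J^\top Xe+\tilde O(|e|^2)$. Taylor's formula gives $\omega=\Omega e+\tilde O(|e|^2)$, which is the first claim.

We now compute $\mathcal LG$ on $\{e=0\}$, starting from
$$v-\nabla G=Pv-P\nabla G+J^\top\omega .$$
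On $\{e=0\}$ we have $\omega=0$ and $\partial_\xi\omega=\Omega J$. Since $\Omega$ is antisymmetric and $S$ is symmetric,
$$\delta(J^\top\omega)=-T\operatorname{tr}(J^\top\Omega J)=-T\operatorname{tr}(\Omega S)=0 .$$

For any field $w$, the vector $A^{-1}Pw$ has hidden part $\Gamma A_z^\top w$ and output part zero. By (S1), on $\{e=0\}$,

$$\delta(Pw)=-T\pi^{-1}\operatorname{div}_z(\pi\,\Gamma A_z^\top w). \tag{S6}$$

The chain rule gives $A_z^\top\nabla G=\nabla_z\chi$ there. So $-\delta(P\nabla G)=\mathcal G\chi$, where $\mathcal G=T\pi^{-1}\operatorname{div}_z(\pi\Gamma\nabla_z\,\cdot\,)$. Applying $\delta$ to the decomposition of $v-\nabla G$ yields
$$\mathcal LG\big|_{e=0}=\mathcal G\chi-q,\qquad q:=\big(\delta v-\delta(Pv)\big)\big|_{e=0}.$$

The function $q$ is tame, has at most quadratic growth, and does not depend on $\chi$. By (S6), $\delta(Pv)$ has zero mean under $\pi$. So $\int q\pi=g$ by (S2).

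By (A2), $\xi=A\phi-r=A_zz+O(1)$ on $\{e=0\}$. The drift of $\mathcal G$ is therefore
$$b=T\operatorname{div}_z\Gamma+T\,\Gamma\nabla_z\log\pi=-\Gamma A_z^\top\xi+O(1)=-z+O(1).$$
Lemma S1 provides a tame $\chi$ with $\mathcal G\chi=q-g$. With this choice $\mathcal LG=-g$ on $\{e=0\}$, and Taylor's formula gives the second claim. If there are no hidden units, then $q=g$ and we take $\chi=0$. ∎

Let $a=J\psi$ be the velocity that the control gives to the output. By (C1), $\psi=Na$. By (A2), $A^{-1}\xi=\phi+O(1)$. Itô's formula for $\phi=\Phi(\xi)$ then gives

$$\begin{aligned}d\phi&=\big(A^{-1}Na-\phi+O(1)\big)dt+\sqrt{2T}A^{-1}dB,\\ de&=\big(a-e+O(1)\big)dt+\sqrt{2T}J\,dB.\end{aligned} \tag{S7}$$

Conditions (C1) and (C2) do not bound the hidden state directly. The next lemma shows that they imply such a bound.

**Lemma S3 (hidden state).** *For every $p$ we have $\sup_t\|\phi_t\|_p\le C_p$. Moreover, $\|z_{s+h}-z_s\|_p\le C_p(\sqrt h+\epsilon)$ for $s\ge1$ and $0\le h\le1$.*

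*Proof.* Let $H(\phi)$ be the hidden rows of $A^{-1}N$. It is a smooth function of the matrix $A$, which ranges in a compact set of invertible matrices.

By symmetry of the second derivatives of $f$, we have $\sum_j\phi_j\partial_{\phi_j}A=\partial_\phi r$, which is bounded by (A2). So $\sum_j\phi_j\partial_{\phi_j}H$ is bounded, and (S7) gives
$$dH=O(1+|a|)\,dt+O(1)\,dB.$$

Put $\tilde z=z-He$. The large drift $Ha\,dt$ cancels in its differential, leaving
$$d\tilde z=-\tilde z\,dt+O(1+|e|+|e||a|)\,dt+O(1+|e|)\,dB .$$
By (C2), the second drift term has $L^p$ norm at most $C_p(1+\epsilon^{-2}\exp(-2\kappa t/\epsilon^2))$. The transient part has time integral at most $C_p$. The diffusion coefficient is bounded in $L^p$.

Variation of constants and the Burkholder–Davis–Gundy inequality give $\sup_t\|\tilde z_t\|_p\le C_p$. This proves the first claim.

For $t\ge1$ we have $\epsilon_t\le C\epsilon$, so all coefficients in $d\tilde z$ are bounded in $L^p$. Hence $\|\tilde z_{s+h}-\tilde z_s\|_p\le C_p\sqrt h$. Also $\|z_t-\tilde z_t\|_p\le C_p\epsilon$, which proves the second claim. ∎

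*Proof of Theorem 3.* By Lemma S3 and Hölder's inequality, the polynomial factors hidden in $\tilde O$ affect only constants. We also use

$$\int_0^t\big(\epsilon_s+\epsilon_s^3/\epsilon^2\big)ds+\Big(\int_0^t\epsilon_s^2\,ds\Big)^{1/2}\le C(1+\epsilon t). \tag{S8}$$

Since $\psi=Na$, the first part of (S5) gives
$$v^\top\psi=\nabla G^\top\psi+a^\top\Omega e+\tilde O(|a||e|^2).$$
Itô's formula gives $dG=(\mathcal LG+\nabla G^\top\psi)\,dt+\sqrt{2T}\,\nabla G^\top dB$. Combining these with the second part of (S5),

$$\begin{aligned}\int_0^tv^\top\psi\,ds={}&gt+\int_0^ta^\top\Omega e\,ds+G(\xi_t)-G(\xi_0)\\&-\sqrt{2T}\int_0^t\nabla G^\top dB+\int_0^t\tilde O\big(|e|+|a||e|^2\big)ds .\end{aligned}$$

In $L^2$, the boundary terms are at most $C$ and the martingale is at most $C\sqrt t$. The last integral is at most $C(1+\epsilon t)$, by (C2) and (S8). Hence

$$\Big\|\Delta_t\theta_i-g-\frac1t\int_0^ta^\top\Omega e\,ds\Big\|_2\le C\big(\epsilon+t^{-1/2}\big). \tag{S9}$$

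Since $\Omega$ is antisymmetric, (S7) gives

$$\langle\Omega,d\mathcal C\rangle=de^\top\Omega e=a^\top\Omega e\,dt+\tilde O(|e|)\,dt+\tilde O(|e|)\,dB .$$

By (S8), the last two terms integrate to at most $C(1+\epsilon t)$ in $L^2$. This proves (7), with $\Omega_i=\Omega$.

It remains to bound the circulation integral. We may assume $\eta>0$. By (S7) and (C2), the drift of $\mathcal C$ has $L^p$ norm at most $C_p\epsilon_s^2/\epsilon^2$, and its diffusion coefficient has $L^p$ norm at most $C_p\epsilon_s$. So the interval $[0,1]$ contributes at most $C$ in $L^2$. After time $1$, both coefficients are bounded in every $L^p$.

Divide $[1,t]$ into at most $t/h$ intervals $[s_j,s_{j+1}]$ of length at most $h\le1$. On each, Lemma S3 gives $\|\Omega(z_s)-\Omega(z_{s_j})\|_4\le C(\sqrt h+\epsilon)$. Freezing $\Omega$ at the left endpoints therefore changes the integral by at most $C(\sqrt h+\epsilon)t$ in $L^2$.

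The frozen sum $\sum_j\langle\Omega(z_{s_j}),\mathcal C_{s_{j+1}}-\mathcal C_{s_j}\rangle$ has $L^2$ norm at most $C\eta t/h$. Choosing $h=\eta^{2/3}$ proves (8). ∎

### S2.3 Corollary 4 and Proposition 5: standard controllers and sharpness

*Proof of Corollary 4.* We treat both controllers at once.

- In case (a), put $\zeta=e$, $\iota=I$ and $M=SK$.
- In case (b), put $w=-\alpha u$ and
$$\zeta=\begin{pmatrix}e\\w\end{pmatrix},\qquad\iota=\begin{pmatrix}I\\0\end{pmatrix},\qquad M=\begin{pmatrix}0&S\\-kI&kI\end{pmatrix}.$$

In both cases (C1) holds, $e=\iota^\top\zeta$, and $a=-\beta\iota^\top M\zeta$. The closed loop has smooth coefficients of linear growth, and by (S7),
$$d\zeta=-\beta M\zeta\,dt+O(1+|\zeta|)\,dt+\sqrt{2T}\,\iota J\,dB .$$

*Tracking.* There is a fixed positive definite quadratic form $V$ with $\nabla_\zeta V^\top M\zeta\ge cV$ for all $\phi$. In case (a), take $V=e^\top R'e$. In case (b), take $V=|e|^2+|w-e|^2$, for which
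$$\tfrac12\nabla_\zeta V^\top M\zeta=e^\top Se+(w-e)^\top(kI-S)(w-e).$$
For $\beta$ large, $V$ therefore has drift at most $C-c\beta V$ and diffusion coefficient $O(\sqrt V)$. For every integer $p\geq1$ this gives
$$\tfrac d{dt}\mathbb EV^p\le-pc\beta\,\mathbb EV^p+C_p\,\mathbb EV^{p-1},$$
and hence $\|V_t\|_p\le V_0\exp(-c\beta t)+C_p/\beta$. Since $|\psi|\le C\beta|\zeta|$, condition (C2) holds with $\epsilon=\beta^{-1/2}$. Also $\|\zeta_t\|_p\le C_p\epsilon_t$.

*Circulation.* By (S9), it remains to bound $\int a^\top\Omega e\,ds$. Put $\hat\Omega=\iota\Omega\iota^\top$, and let $Y(\phi)$ be the symmetric solution of
$$M^\top Y+YM=M^\top\hat\Omega+\hat\Omega^\top M .$$
The common Lyapunov function $V$ makes this linear equation uniformly invertible, so $Y$ is tame. By construction, $-\beta\zeta^\top YM\zeta=a^\top\Omega e$. Itô's formula gives

$$\begin{aligned}d\big(\tfrac12\zeta^\top Y\zeta\big)={}&\big(a^\top\Omega e+T\operatorname{tr}(Y\iota S\iota^\top)\big)dt\\&+\tilde O\big(|\zeta|+|\zeta|^2+\beta|\zeta|^3\big)dt+\tilde O\big(|\zeta|+|\zeta|^2\big)dB .\end{aligned}$$

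We claim that the trace vanishes. Take
$$\Sigma=K^{-1}\ \text{ in case (a)},\qquad\Sigma=\begin{pmatrix}I+S/k&I\\I&I\end{pmatrix}\ \text{ in case (b)}.$$
In case (a), $K$ is invertible by the stability assumption. In both cases $\Sigma$ is symmetric, and direct multiplication gives $M\Sigma+\Sigma M^\top=2\iota S\iota^\top$ and $\iota^\top M\Sigma\iota=S$. Therefore
$$\operatorname{tr}(Y\iota S\iota^\top)=\tfrac12\operatorname{tr}\big((M^\top Y+YM)\Sigma\big)=\operatorname{tr}(\hat\Omega^\top M\Sigma)=\operatorname{tr}(\Omega^\top S)=0 .$$
Integrating and using (S8) gives $\|\int_0^ta^\top\Omega e\,ds\|_2\le C(1+\epsilon t)$. With (S9), this completes the proof. ∎

*Proof of Proposition 5.* Suppose $Q=J^\top K$ with $K$ symmetric. Then $JQ=SK$ is similar to $S^{1/2}KS^{1/2}$, so $K\succ0$. The controller is (5) with $\tau=0$ and $L=\frac12e^\top Ke$. Parts (i) and (iii) of Theorem 2 give the convergence.

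Conversely, assume convergence and take $y=JUx$, so that $e=J\xi$. The uncontrolled output has law $\mathcal N(JUx,TS)$. A variation $dW$ changes $J$ by $J\,dW A^{-1}$, so at this target
$$T\nabla_W\log p_\theta(y)=-\tfrac T2\nabla_W\log\det S=-TJ^\top N^\top A^{-\top}.$$
The column space of this matrix is the $m$-dimensional row space of $J$. The columns of the mean update $\mathbb E[\psi\phi^\top]$ lie in $\operatorname{col}Q$, which has dimension $m$. So $Q=J^\top K$ for an invertible $K$.

With this $Q$, the processes $P\xi$ and $e$ are autonomous and centered. They are driven by the independent Brownian motions $PB$ and $JB$. Since $\phi=A^{-1}(P\xi+Ne+Ux)$,
$$\mathbb E[\psi\phi^\top]=-J^\top K\,\big(\beta\operatorname{Cov}e\big)N^\top A^{-\top}.$$
Convergence forces $\beta\operatorname{Cov}e\to TK^{-1}$. Covariances are symmetric, so $K$ is symmetric. ∎

### S2.4 Theorem 6 and Proposition 7: the learning problem

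*Proof of Theorem 6.* Here $A=I-W$, and $\ell$ is smooth on $\{\det A\ne0\}$. Matrix norms below are Frobenius norms.

Let the columns of $O$ be an orthonormal basis of $(\operatorname{col}A_z)^\perp$, and put $Z=[Z_1,Z_2]=O^\top[A_y,-U]$. The uncontrolled output $y$ satisfies $Z_1y+Z_2x=O^\top\xi\sim\mathcal N(0,TI)$.

Factor the second-moment matrix of $(y,x)$ as $\Xi\Xi^\top$, with $\Xi$ block upper triangular. Put $X=[X_1,X_2]=Z\Xi/\sqrt T$. Then
$$\ell=\tfrac12|X|^2-\log|\det X_1|+\text{const}.$$
This is minimal exactly when $X_2=0$ and $X_1$ is orthogonal. In that case the output has mean $\Xi_{12}\Xi_{22}^{-1}x$ and covariance $\Xi_{11}\Xi_{11}^\top$. These are the least-squares predictor and the second-moment matrix of its residual.

Let $\ell^*$ be the minimal value, and let $s_j$ be the singular values of $X_1$. Since $-2\log s\le s^{-2}-1$,
$$2(\ell-\ell^*)=|X_2|^2+\sum_j(s_j^2-1-2\log s_j)\le|X_2|^2+\sum_j(s_j-s_j^{-1})^2=|\nabla_X\ell|^2 .$$
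The gradient of $\ell$ in $[A_y,-U]$ is $O(\nabla_X\ell)\,\Xi^\top/\sqrt T$. The singular values of $\Xi$ are at least $\sqrt\lambda$, so
$$|\nabla_\theta\ell|^2\ge\frac{2\lambda}T(\ell-\ell^*).$$
Along (9), this gives
$$\dot\ell\le-2\lambda(\ell-\ell^*),\qquad|\dot\theta|\le-\sqrt{2T/\lambda}\;\tfrac d{dt}\sqrt{\ell-\ell^*}.$$
So on its maximal interval of existence the trajectory has finite length, and it obeys the stated rate.

It remains to keep $A$ invertible. The loss depends on $A_z$ only through its column space. So $A_z^\top\nabla_{A_z}\ell=0$, and $A_z^\top A_z$ is conserved. Since $\ell$ decreases, the $s_j$ stay bounded away from zero. Hence
$$|\det A|=\det(A_z^\top A_z)^{1/2}\,|\det Z_1|$$
stays bounded away from zero. The solution is therefore global, and it converges to a minimizer with $A$ invertible. ∎

*Proof of Proposition 7.* Fix $x$. Under the stated sampling, $\xi$ has density $\nu=(p^*/p_\theta)(D\Phi(\xi))\,\gamma(\xi)$. Hence
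$$T\nabla\log(\nu/\gamma)=\bar\psi,\qquad\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}(p^*\|p_\theta).$$

The two Gaussian bounds on $\rho_\theta$ give $\mathbb E[\exp(c|z|^2)\mid y]\le C\exp(C|y|^2)$ for small $c$. So the conditional moments of $z$ are polynomially bounded in $y$, and $\nu$ has all moments.

By (S2) and integration by parts,
$$T\,\mathbb E_y\,\partial_{\theta_i}\log p_\theta(y)=\mathbb E_\nu[\delta v]=\mathbb E_\nu[v^\top\bar\psi].$$
Averaging over $x$ gives the first claim.

The Gaussian logarithmic Sobolev inequality [22] states that $\mathrm{KL}(\nu\|\gamma)\le\frac T2\mathbb E_\nu|\nabla\log(\nu/\gamma)|^2$. Therefore
$$2T\,\mathbb E_x\mathrm{KL}(p^*\|p_\theta)\le\mathbb E|\bar\psi|^2\le\mathbb E|\bar\psi-\partial_\theta f\,w|^2+2w^\top\mathbb E[\partial_\theta f^\top\bar\psi].$$
This is the second claim. ∎
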